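# The Sample Cost of Target Alignment in Predictive Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive Coding (PC) can be rescaled so that every update moves a network's output exactly towards its target. This property, called target alignment, has been proposed as the source of PC's sample efficiency. We show that in narrow networks alignment has a cost in samples, and we determine that cost. For online regression with $d$ inputs, $d$ noisy outputs and one hidden unit, Backpropagation (BP) learns from $\tilde O(d)$ samples. The best PC rule that keeps the input-output map bounded and the alignment at least $\cos\theta$ needs $\tilde\Theta\big(d^2/(1+\sqrt d\tan\theta)\big)$ samples. This is $d^2$ for perfect alignment and $d^{3/2}$ for any fixed alignment between zero and one. The lower bound allows adaptive learning rates and precisions, and steps of any size. We prove a corresponding trade-off, sharp up to constants, for linearised noise-free fine-tuning of Deep Linear Networks with wider bottlenecks and any depth.

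## 1 Introduction

Predictive coding (PC) trains a network by letting its activities settle and then applying local weight updates [2]. Song et al. [3] observed that these updates tend to move the output more directly towards the target than those of backpropagation (BP), and they measured the effect by *target alignment*. Oliviers, Lominadze and Bogacz [1] explained it in deep linear networks (DLNs). They also proved that suitable layer-specific learning rates make the alignment perfect.

Their theorems concern one update. The natural strengthening would be a guarantee over a stream of data, stating that an aligned learner needs no more samples than BP. Their experiments leave this open, since rescaling helped greatly with batches but little in online learning.

We show that this strengthening is false, and that no adjustment of learning rates or precisions repairs it. The failure occurs in narrow networks, one of the regimes in which [1] finds the largest gain in alignment. Behind a bottleneck, most of the output error can be impossible to learn. An aligned update must follow that part as faithfully as the rest. The learner must then either slow its first layer or fill its last layer with noise.

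### Summary of contributions

- We prove a sample lower bound for aligned PC rules with one hidden unit. It applies to the exact discrete dynamics under any schedule.
- We construct rules that attain the bound up to logarithms, and show that BP needs only nearly linearly many samples.
- For linearised fine-tuning with hidden width $n$ and any depth, we show that aligned stationary rules need order $d^2/(n+\sqrt{nd}\tan\theta)$ samples, and that this is attained.

## 2 Background and Related Work

### 2.1 Deep linear networks

A DLN [4] predicts $\hat y=W_{L:1}x$, where $W_{j:i}=W_j\cdots W_i$ and empty products equal $I$. Its residual is $r=y-\hat y$ and its feedforward activities are $\hat x_l=W_{l:1}x$. We write

$$P_l=W_{L:l+1}W_{L:l+1}^\top,\qquad Q_l=W_{l-1:1}^\top W_{l-1:1}.$$

Matrix norms are Frobenius norms, and $\tilde O,\tilde\Theta$ hide fixed powers of $\log d$.

### 2.2 Learning with predictive coding

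Give hidden layer $l$ a precision $1/\nu_l$. With $x_0=x$ clamped, inference minimises

$$E=\tfrac12\|y-W_Lx_{L-1}\|^2+\sum_{l<L}\tfrac1{2\nu_l}\|x_l-W_lx_{l-1}\|^2 .$$

At the minimiser $x^*$, a gradient step with learning rates $\alpha_l$ is

$$\Delta W_l=\alpha_l\,W_{L:l+1}^\top S^{-1}r\,x_{l-1}^{*\top},\qquad S=I+\sum_{l<L}\nu_lP_l. \tag{1}$$

This is the standard equilibrium calculation [1, 5, 6]. The errors $\epsilon_l=x^*_l-W_lx^*_{l-1}$ satisfy $\epsilon_l=\nu_lW_{L:l+1}^\top\epsilon_L$ for $l<L$, so $r=\sum_lW_{L:l+1}\epsilon_l=S\epsilon_L$. Standard PC has $\nu_l=1$. We also allow $\nu_l=0$, which gives BP when used in every layer.

### 2.3 Target alignment of learning

As in the theorems of [1], we use the first-order change in the prediction,

$$\dot y=\sum_lW_{L:l+1}\,\Delta W_l\,\hat x_{l-1}.$$

For $0\le\theta<\pi/2$, an update is **$\theta$-aligned** if

$$r^\top\dot y\ \ge\ \cos\theta\,\|r\|\,\|\dot y\|. \tag{2}$$

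Skipping a sample counts as aligned. The rescaled rule of [1, Theorem 1] takes $\nu_l=1$ and $\alpha_l=\eta/(x_{l-1}^{*\top}\hat x_{l-1})$. It gives $\dot y=\eta r$, so it is $0$-aligned for every schedule $\eta\ge0$.

Other recent work shows that PC approaches BP in suitably parametrised wide networks [7], and bounds the interference caused by learning a single item [8]. Natural gradient descent is statistically efficient when it uses the population Fisher matrix [9]. Alignment on the current sample is a different property, and sample and population preconditioners are known to generalise differently [10].

Sample lower bounds for online gradient methods are known for single- and multi-index models [11–13]. They concern specified update rules, and their polynomial gaps come from nonlinear targets. Our target is linear, and the gap comes from constraint (2). We know of no earlier sample lower bound in terms of target alignment.

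We borrow the analysis of overlaps through drifts and martingales from [11]. The block decomposition in Section 3.3 also appears in [8]. The argument there adapts the classical trade-off between speed and misadjustment in adaptive filters [14].

## 3 Results

### 3.1 Aligned PC needs polynomially more samples than BP

Fix unit vectors $u,v\in\mathbb R^d$. At each step the learner receives a fresh pair

$$x\sim\mathcal N(0,I_d),\qquad y=uv^\top x+\xi,\qquad \xi\sim\mathcal N(0,I_d)\text{ independent of }x.$$

The network has one hidden unit, with $W_2=a$, $W_1=b^\top$ and $W=ab^\top$. Its excess test error after $t$ steps is $\mathcal E_t=\|W(t)-uv^\top\|^2$. The zero predictor has error $1$, and the goal is to halve it.

A **PC rule** applies (1) with any $\alpha_1,\alpha_2\in\mathbb R$ and $\nu_1\ge0$. These may be arbitrary measurable functions of the entire past and of the current values of

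$$b^\top x,\qquad \|x\|,\qquad a^\top y,\qquad \|y\|.$$

Together with the weights, these four numbers determine every inner product between activities and errors within a layer. The class therefore contains BP, standard PC and the rescaled rule of [1], each with any schedule.

> **Theorem 1 (Sample cost of alignment).** There is an absolute constant $C$ such that the following holds for all large $d$. Let $1\le K\le\sqrt d\log d$ and $K\tan\theta\le\sqrt d/\log^2d$. Run any PC rule from nonzero $a_0,b_0$ with $|v^\top b_0|\le\|b_0\|/2$.
>
> With probability at least $1-1/d$, the following holds for every $T$. If the first $T$ updates are $\theta$-aligned, $\|W(t)\|\le K$ for all $t<T$, and $\mathcal E_T\le1/2$, then
> $$T\ \ge\ \frac{d^2}{(K+\sqrt d\tan\theta)\,\log^Cd}.$$

Appendix B contains the proof, which also covers finitely many stable inference steps.

The mechanism is as follows. The first layer can move the output only along $a$, and the residual lies almost entirely in other directions. For bounded $K$, alignment therefore lets $b$ rotate only about $(1+\sqrt d\tan\theta)/d$ times as fast as $a$. Rotating $a$ quickly does not help, because this erases its overlap with $u$, and the error reaching the first layer is informative only in proportion to that overlap. The proof bounds the time average of rotation times overlap, which is why annealing cannot escape the bound.

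The teacher has norm $1$, so a constant $K$ simply asks that the test error stay bounded during training. Even for $K$ of order $\sqrt d$, the scale of the initialisations in [1], perfect alignment needs $d^{3/2}$ samples up to logarithms.

### 3.2 Raising the first learning rate attains the bound

The matching rule takes the rescaling of [1] and multiplies the first layer's rate by about the largest factor that (2) permits.

> **Theorem 2 (Matching rules).** Let $a_0,b_0$ be independent uniform unit vectors. With probability at least $1/2-o(1)$, each rule below keeps $\|W(t)\|\le2$ for $t\le T$ and reaches $\mathcal E_T\le1/2$.
>
> 1. BP with one constant learning rate, for $T=\tilde O(d)$.
> 2. For each $\theta$ with $\tan\theta\le\sqrt d$, an explicit PC rule whose updates are all $\theta$-aligned, for $T=\tilde O\big(d^2/(1+\sqrt d\tan\theta)\big)$.

Appendix C contains the proof. The factor $1/2$ is the probability that the initial map correlates positively with the teacher, an event also conditioned on in [11].

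With $K=2$, the two theorems give the following sample complexities, up to logarithms.

| Required alignment | Samples necessary and sufficient |
|---|---|
| $1$ | $d^2$ |
| any constant in $(0,1)$ | $d^{3/2}$ |
| $d^{-s}$, with $0<s<1/2$ | $d^{3/2-s}$ |

Least squares on an unconstrained $d\times d$ matrix also needs order $d^2$ samples for this task. Perfect alignment thus gives up essentially the whole statistical benefit of the bottleneck.

### 3.3 The cost persists in deep, narrow and pre-trained networks

We now remove the label noise and allow any depth $L\ge2$. Take a pre-trained DLN with $d$ inputs, $d$ outputs and hidden widths $n$, whose map $W$ has rank $n$. It is fine-tuned on

$$y=(W+\varepsilon D_0)x,\qquad x\sim\mathcal N(0,I_d),$$

where $D_0$ has independent $\mathcal N(0,1/d)$ entries, like the teachers in [1].

Let $\varepsilon D_t$ be the teacher minus the network's map. To first order in $\varepsilon$, update (1) gives

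$$D_{t+1}=D_t-\sum_l\alpha_l\,P_lS^{-1}D_t\,xx^\top Q_l, \tag{3}$$

with $P_l,Q_l$ evaluated at the pre-trained weights. The theorem below concerns this recursion.

Let $\Pi$ and $\Gamma$ project onto the column and row spaces of $W$. The block $Z=\Pi^\perp D_0\Gamma^\perp$ lies outside the bottleneck and never changes. We measure the learnable error $\mathcal R_t=\mathbb E\|D_t-Z\|^2$, which starts between $n$ and $2n$.

A rule is **stationary** if $\alpha_l,\nu_l\ge0$ are fixed functions of $(\|x\|,W_1x)$ and $\mathbb E\|\alpha_lxx^\top Q_l\|^2<\infty$. For $n\ge3$ this includes the rescaled rule of [1] with any constant $\eta$.

Here $\dot y=M(x)r$, where $M(x)=\sum_l\alpha_l\|\hat x_{l-1}\|^2P_lS^{-1}$. We call a rule **$\theta$-aligned on average** if, for almost every $x$,

$$\operatorname{tr}M(x)\ \ge\ \cos\theta\,\sqrt d\,\|M(x)\|. \tag{4}$$

This is (2) with $r^\top\dot y$, $\|r\|^2$ and $\|\dot y\|^2$ each averaged over an isotropic residual.

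> **Theorem 3 (Fine-tuning at any depth).** Suppose $H=n+\sqrt{nd}\tan\theta\le d/10$.
>
> 1. For any such pre-trained weights and any stationary rule satisfying (4), $\mathcal R_T\le n/4$ requires $T\ge d^2/(25H)$.
> 2. Suppose all nonzero singular values of every $W_l$ equal one. Then a stationary rule satisfying (4) reaches $\mathcal R_T\le n/4$ with $T=O(d^2/H)$. BP does so with $T=O(d+L^2n)$, and standard PC with $T=O(Ld+L^2n)$.

Appendix D contains the proof. For these weights and fixed depth, rescaling PC to perfect alignment multiplies its sample complexity by at least order $d/n$.

> **Takeaway: When does target alignment cost samples?**
> It does so in online learning when the residual has many directions that the bottleneck cannot fit. Efficient rules then respond much more strongly along the represented directions, so their alignment is low.

## 4 Conclusion and Future directions

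We asked whether the alignment guarantees of [1] can be turned into guarantees of sample efficiency. In narrow linear networks they cannot. The number of samples grows with the alignment demanded, at a rate that we determine up to logarithms. Standard PC is efficient in Theorem 3, so the cost there comes from enforcing alignment.

### 4.1 Limitations and future directions

Theorem 1 covers exact dynamics and arbitrary schedules, but only one hidden unit. We have not shown that its dependence on $K$ is optimal. Theorem 3 covers wider and deeper networks, but only stationary rules at first order. We do not expect it to survive annealing, because the coupling that defeats annealing in Theorem 1 is absent from (3).

Neither result treats momentum, replay or batch decorrelation, and both rely on a residual that the network cannot remove. They therefore do not conflict with the batch experiments of [1]. How large a batch must be to remove the cost remains open.

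# Appendix

## A Geometry of a single update

**Lemma 1.** Let $R>0$ and $e\in\mathbb R$.

(i) Suppose $|e|\tan\theta\le R/2$. If $(z_1,z_2)$ is zero or within angle $\theta$ of $(R,e)$, then $|z_2|\le2(\tan\theta+|e|/R)\,z_1$.

(ii) For $j\ge0$, the angle between $(R,e)$ and $(R,(1+j)e)$ is acute and has tangent at most $j|e|/R$.

*Proof.* In (i), the vector is within angle $\theta+\arctan(|e|/R)<\pi/2$ of the first axis. The addition formula for the tangent has denominator at least $1/2$. In (ii), the tangent equals $j|e|R/(R^2+(1+j)e^2)$. ∎

**Coordinates for one hidden unit.** Describe the weights by

$$A=\frac a{\|a\|},\quad B=\frac b{\|b\|},\quad \rho=\|a\|\|b\|,\quad m=u^\top A,\quad q=v^\top B.$$

Then $\|W\|=\rho$ and

$$\mathcal E=1-2\rho mq+\rho^2\ \ge\ 1-q^2. \tag{5}$$

Describe the current sample by

$$g=B^\top x,\quad s=v^\top x,\quad x_\perp=x-gB,\quad w=A^\top y,\quad y_\perp=y-wA,\quad R=\|y_\perp\|,\quad e=w-\rho g.$$

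We have $r=y_\perp+eA$ and $S^{-1}r=y_\perp+\omega eA$, where $\omega=1/(1+\nu_1\|a\|^2)$. Update (1) becomes

$$\Delta a=\|a\|\,\gamma\,(y_\perp+\omega eA),\qquad \Delta b=\|b\|\,\beta\,x. \tag{6}$$

Here $\gamma=\alpha_2x_1^*/\|a\|$, $\beta=\alpha_1\omega e\|a\|/\|b\|$ and $x_1^*=\|b\|g+\nu_1\omega\|a\|e$. All three depend only on the past and on $(g,\|x\|,w,R)$. The weights almost surely remain nonzero, and

$$\dot y=\rho\big[\gamma g\,y_\perp+(\gamma g\omega e+\beta\|x\|^2)A\big]. \tag{7}$$

**Typical samples.** Put $\ell=\log d$. Call a sample *typical* if

$$|g|,\ |s|,\ |A^\top\xi|,\ |u^\top\xi|\le\ell,\qquad \big|\|x\|^2-d\big|,\ \big|\|\xi\|^2-d\big|\le\ell\sqrt d.$$

Given the past, this fails with probability $e^{-\Omega(\ell^2)}$. On a typical sample, $R^2$ and $\|x_\perp\|^2$ equal $d+O(\ell\sqrt d)$, and

$$|w|\le2\ell,\qquad |e|\le(2+\rho)\ell,\qquad |v^\top x_\perp|\le2\ell,\qquad |u^\top y_\perp|\le4\ell .$$

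## B Proof of Theorem 1: the sample cost of alignment

The proof uses only (6), the stated dependence of its coefficients, and $|\omega|\le1$. These also hold after finitely many stable gradient steps of inference from the feedforward state, since the hidden error then lies between zero and twice its equilibrium value.

Put $H=K+\sqrt d\tan\theta$, so that $1\le H\le d$. We write $\lesssim$ for an inequality up to a fixed power of $\ell$, and primes for values after an update.

By (6), $A$ rotates by an angle $\varphi$ towards $y_\perp$, and $B$ rotates by an angle $\chi$ towards $x_\perp$. Hence

$$m'=m\cos\varphi+Y\sin\varphi,\qquad q'=q\cos\chi+X\sin\chi,$$

where $Y=u^\top y_\perp/R$ and $X=v^\top x_\perp/\|x_\perp\|$. On typical samples, $|X|,|Y|\le5\ell/\sqrt d$.

**Step 1: alignment ties the two rotations.** Consider a $\theta$-aligned update on a typical sample with $\rho\le K$. Then $|e|\tan\theta\le3\sqrt d/\ell\le R/2$. Lemma 1(i) applied to (7) gives

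$$|\beta|\,\|x\|^2\le|\gamma g|\,(2R\tan\theta+3|e|).$$

Since $|\sin\chi|\le\|\Delta b\|/\|b\|=|\beta|\|x\|$, it follows that

$$|\sin\chi|\lesssim|\gamma|R\cdot H/d. \tag{8}$$

Also $|\sin\varphi|=|\gamma|R/\sqrt{(1+\gamma\omega e)^2+\gamma^2R^2}$ and $|e|\le4\ell^2R$. Therefore

$$\min(1,|\gamma|R)\le6\ell^2|\sin\varphi|. \tag{9}$$

**Step 2: the last layer has a rotation budget.** Expanding $m'^2$ and using $2mY\sin\varphi\cos\varphi\le\frac12m^2\sin^2\varphi+2Y^2\cos^2\varphi$ gives

$$m'^2-m^2\le-\tfrac12m^2\sin^2\varphi+2Y^2 .$$

Put $\mu=|m|+d^{-1/2}$. Summing over $T$ typical samples yields

$$\sum_{t<T}\mu_t^2\sin^2\varphi_t\lesssim1+T/d. \tag{10}$$

**Step 3: the first layer receives a signal of size $\mu$.** Let $\mathcal G$ be generated by the past and $(g,\|x\|,w,R,|X|)$. The angle $\chi$ is $\mathcal G$-measurable. We claim that, on typical samples, $\bar X=\mathbb E[X\mid\mathcal G]$ satisfies

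$$|\bar X|\lesssim\mu/\sqrt d. \tag{11}$$

Given the past and $(g,\|x\|,|X|)$, the sign of $X$ is uniform. The two signs correspond to $s=s_\pm=qg\pm|v^\top x_\perp|$.

Given $x$, the variables $w$ and $R^2$ are independent. The first is $\mathcal N(ms,1)$. The second is chi-squared with $N=d-1$ degrees of freedom and noncentrality $\lambda=(1-m^2)s^2$. Bayes' rule gives

$$\bar X=|X|\tanh(\Lambda/2),\qquad \Lambda=\log\frac{p(w,R\mid s_+)}{p(w,R\mid s_-)}.$$

On a typical sample $|s_\pm|\le3\ell$, so the density of $w$ contributes $O(\ell^2|m|)$ to $\Lambda$.

The density of $R^2$, divided by the central chi-squared density, is

$$e^{-\lambda/2}\,\Phi(\lambda R^2/4),\qquad \Phi(z)=\sum_{j\ge0}\frac{z^j}{j!\,(N/2)_j},$$

where $(\cdot)_j$ is the rising factorial. Comparing coefficients shows that $z\Phi''+\frac N2\Phi'=\Phi$ and $0\le\Phi''\le4\Phi/N^2$ for $z\ge0$. Thus $|\Phi'/\Phi-2/N|\le8z/N^3$.

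For $\lambda\le9\ell^2$, the derivative of the log density in $\lambda$ is therefore bounded in absolute value by

$$\frac12\Big|\frac{R^2}N-1\Big|+\frac{\lambda R^4}{2N^3}\lesssim d^{-1/2}.$$

Hence $|\Lambda|\lesssim\mu$, which proves (11).

**Step 4: fluctuations cannot raise $q^2$ far.** At every step define

$$U=2q\sin\chi\cos\chi\,(X-\bar X)\,\mathbf 1\{|X|\le5\ell/\sqrt d\}-\tfrac1{20}\sin^2\chi .$$

For large $d$, Hoeffding's lemma gives

$$\mathbb E\big[e^{\sqrt d\,U}\mid\mathcal G\big]\le\exp\big((50\ell^2-\sqrt d/20)\sin^2\chi\big)\le1.$$

So the sum of $U$ over any fixed time interval exceeds $1/10$ with probability at most $e^{-\sqrt d/10}$.

By a union bound, with probability at least $1-1/d$, the first $d^2$ samples are typical and all interval sums among them are at most $1/10$. We work on this event.

**Step 5: summing the progress.** Let $T\le d^2/(H\ell^C)$, and suppose the alignment and norm conditions hold before time $T$. At a step with $q^2\ge1/4$,

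$$q'^2-q^2=-(q^2-X^2)\sin^2\chi+2qX\sin\chi\cos\chi\ \le\ U+V,$$

where $V=2|\bar X\sin\chi|-\frac16\sin^2\chi$. There are two cases.

- If $|\gamma|R\le1$, then (8), (9) and (11) give $V\lesssim Hd^{-3/2}\mu|\sin\varphi|$.
- If $|\gamma|R>1$, then $|\sin\varphi|\ge1/(6\ell^2)$ by (9). Hence $V\le6\bar X^2\lesssim\mu^2\sin^2\varphi/d$.

By (10), Cauchy–Schwarz and $1\le H\le d$,

$$\sum_{t<T}\max(V_t,0)\lesssim\frac{H\sqrt{T(1+T/d)}}{d^{3/2}}+\frac{1+T/d}d\le\sqrt{\frac{HT}{d^2}}+\frac{2HT}{d^2}+\frac1d.$$

For a sufficiently large absolute $C$, the sum is $o(1)$.

Let $t_0<T$ be the last time before $T$ with $q^2\le1/4$. Then $q_{t_0+1}^2\le q_{t_0}^2+X^2\le1/4+o(1)$. Summing over the remaining steps gives

$$q_T^2\le\tfrac14+\tfrac1{10}+o(1)<\tfrac12.$$

The case $T=0$ is immediate. By (5), $\mathcal E_T>1/2$. ∎

## C Proof of Theorem 2: matching rules

Let $\eta=\delta/d$ and $\delta=\ell^{-C_0}$, where $C_0$ is a large absolute constant. Until the last line of the proof, the logarithms hidden in $\tilde O$ do not depend on $C_0$.

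**The rules.** Both rules have the form (6) with

$$\gamma=\eta cg,\qquad \beta=\eta\kappa\psi e/c .$$

BP with rate $\eta$ has $c=\|b\|/\|a\|$ and $\kappa=\psi=\omega=1$.

For the aligned rule, put $J=1+\sqrt d\tan\theta/\ell^2$ and choose

$$\nu_1=\frac1{\|a\|^2},\qquad \alpha_2=\frac{\eta\rho g^2}{x_1^*\hat x_1},\qquad \alpha_1=J\nu_1\frac{\eta\rho g^2}{\|x\|^2}.$$

This gives $c=1$, $\omega=1/2$, $\kappa=J/(2d+4)$ and $\psi=(d+2)g^2/\|x\|^2$. By (7),

$$\dot y=\eta\rho g^2\big(y_\perp+\tfrac{1+J}2eA\big).$$

The rule skips any sample on which this is not $\theta$-aligned. By Lemma 1(ii), it skips no typical sample while $\rho\le2$.

For both rules, $1/(2d+4)\le\kappa\le1$.

**A moving barrier.** Set

$$T_1=\Big\lceil\frac{100\ell}{\eta\kappa}\Big\rceil,\quad T=2T_1,\quad \zeta_0=\frac1{\ell\sqrt d},\quad \zeta_t=\min\Big\{\zeta_0\big(1+\tfrac{\eta\kappa}{100}\big)^t,\ 0.95\Big\}.$$

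Then $T\le d^3$ and $\zeta_{T_1}=0.95$.

With probability $1/2-o(1)$, the overlaps $m_0,q_0$ have the same sign and magnitudes at least $2\zeta_0$. Condition on this event. Replacing $(u,v)$ by $(-u,-v)$ if needed, take both to be positive.

Let $\tau$ be the first time that one of the following fails:

$$m_t\ge\zeta_t,\qquad q_t\ge\zeta_t,\qquad \rho_t\le2,\qquad \tfrac12\le c_t\le2 .$$

**Increments.** Before $\tau$, on typical samples, $\gamma=\tilde O(\eta)$ and $\beta=\tilde O(\eta\kappa)$. We have

$$m'=\frac{m+\tilde\gamma\,u^\top y_\perp}{\sqrt{1+\tilde\gamma^2R^2}},\qquad \tilde\gamma=\frac{\gamma}{1+\gamma\omega e},$$

and an analogous formula for $q'$. Expanding these and the norms in (6), and using $m,q\ge1/d$, gives

$$
\begin{aligned}
m'-m&=\gamma\,u^\top y_\perp+\tilde O(\eta\delta m),\\
q'-q&=\beta\,v^\top x_\perp+\tilde O(\eta\kappa\delta q),\\
\log(\rho'/\rho)&=\gamma\omega e+\beta g+\mathrm{rem},\qquad -\tilde O(\eta^2)\le\mathrm{rem}\le\tilde O(\eta\delta).
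\end{aligned}
$$

Write $e=(mq-\rho)g+m\,v^\top x_\perp+A^\top\xi$. Spherical symmetry gives

$$\mathbb E[\psi(v^\top x_\perp)^2]=1-q^2,\qquad \mathbb E[\psi g\,v^\top x_\perp]=0,\qquad \mathbb E[\psi g^2]\in\{1,3\}.$$

The conditional means of the three leading terms are therefore

$$\eta c\,q(1-m^2),\qquad \frac{\eta\kappa}c\,m(1-q^2),\qquad \eta c_1(mq-\rho), \tag{12}$$

with $c_1\in[1/2,4]$.

Restricting these terms to typical samples changes their means by less than any power of $1/d$. Apply Azuma's inequality to the restricted terms, stopped at $\tau$, with a union bound over intervals. With probability $1-o(1)$, all $T$ samples are typical and the following holds. Over any $j$ consecutive steps before $\min(\tau,T)$, the three sums differ from the sums of their means by

$$\tilde O(\eta\sqrt j),\qquad \tilde O(\eta\kappa\sqrt j),\qquad \tilde O(\eta\sqrt j).$$

Work on this event, and suppose for contradiction that $\tau\le T$.

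**The overlaps stay above the barrier.** Suppose $q_\tau<\zeta_\tau$, and let $t_0<\tau$ be the last time with $q\ge1.01\zeta$. One step changes $q-\zeta$ by $o(\zeta_0)$, so $q_{t_0+1}-\zeta_{t_0+1}\ge\zeta_0/200$.

For $t_0<t<\tau$ we have $q_t\le1.01\zeta_t<0.96$ and $m_t\ge\zeta_t$. The mean in (12) is then at least $0.039\,\eta\kappa\zeta_t$. The remainder is $o(\eta\kappa\zeta_t)$, and the barrier rises by at most $0.01\,\eta\kappa\zeta_t$. Over $j$ such steps, $q-\zeta$ changes by at least

$$0.02\,\eta\kappa\zeta_0j-\tilde O(\eta\kappa\sqrt j)\ \ge\ -\tilde O(\eta/\zeta_0)=-\tilde O(\delta\zeta_0).$$

For large $C_0$ this contradicts $q_\tau<\zeta_\tau$. The same argument, with $\eta$ in place of $\eta\kappa$, applies to $m$.

**The scale stays controlled.** Over any interval, the fluctuations and negative remainders of $\log\rho$ total

$$\tilde O(\eta\sqrt T+\eta^2T)=\tilde O(\sqrt\delta)=o(1).$$

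When $\rho\ge1.2$, the mean plus the remainder is negative. Since $\rho_0=1$, we get $\rho\le1.3$ through time $\tau$.

When $\rho\le1/(\eta T)$, the mean is at least $-4/T$, because $mq\ge0$. Hence $\rho\ge e^{-5}/(\eta T)$ through time $\tau$.

For BP, $a^\top\Delta a=b^\top\Delta b$, so

$$\big|\|a\|^2-\|b\|^2\big|\le\sum_t\big(\|\Delta a\|^2+\|\Delta b\|^2\big)=\tilde O(T\eta^2d)=\tilde O(\delta).$$

Here $\eta T=O(\ell)$, and dividing by $\rho$ gives $|c-1/c|=\tilde O(\delta)$. No condition fails at $\tau$, which is a contradiction. Thus $\tau>T$, and the bounds on $\rho$ hold through time $T$.

**The final error.** After $T_1$ we have $mq\ge0.9$. While $\rho\le0.8$, the mean increment of $\log\rho$ is at least $\eta/20$. Over $T_1$ steps this would total at least $5\ell$, whereas $\log(1/\rho)\le\log(e^5\eta T)\le2\ell$.

So $\rho$ exceeds $0.8$ at some time in $[T_1,T]$, and afterwards stays above $0.7$. By (5),

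$$\mathcal E_T\le1-1.8\rho_T+\rho_T^2\le0.35.$$

Finally, $T=\tilde O(d/\kappa)$, which gives both claims. ∎

## D Proof of Theorem 3: fine-tuning at any depth

Write $p=\Gamma x$ and $x_\perp=\Gamma^\perp x$. The rule depends on $x$ only through $(p,\|x_\perp\|)$, and the direction of $x_\perp$ is uniform and independent of these.

We have $P_l=\Pi P_l\Pi$ for $l<L$, and $Q_l=\Gamma Q_l\Gamma$ for $l>1$. Also $\Pi^\perp S^{-1}=\Pi^\perp$. Put $F=\Pi D\Gamma^\perp$, $G=\Pi^\perp D\Gamma$ and $f=\alpha_LQ_Lp$. Recursion (3) gives

$$F'=F-\alpha_1P_1S^{-1}(Fx_\perp+\Pi Dp)\,x_\perp^\top,\qquad G'=G(I-pf^\top)-Zx_\perp f^\top. \tag{13}$$

Below we use Schur's inequality: the squared Frobenius norm of a matrix is at least the sum of the squared moduli of its eigenvalues.

### D.1 Lower bound

Assume $\mathcal R_T\le n/4$, so that $T\ge1$. The hypothesis on $H$ gives $n\le d/10$ and $d\ge10$.

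**Alignment.** Put $c=\alpha_L\|\hat x_{L-1}\|^2$ and $h=\operatorname{tr}(\Pi M)/n$, with means $\bar c$ and $\bar h$. Then

$$\operatorname{tr}M=(d-n)c+nh,\qquad \|M\|^2\ge(d-n)c^2+nh^2.$$

By (4), the vector $(c\sqrt{d-n},h\sqrt n)$ is zero or within angle $\theta$ of $(\sqrt{d-n},\sqrt n)$. Since $\sqrt n\tan\theta\le\sqrt d/10$, Lemma 1(i) applies and gives

$$n\bar h\le2H\bar c. \tag{14}$$

**The first layer must be fast.** By (13), $\mathbb E[F'\mid D]=(I-N)F$, where

$$N=\frac{\mathbb E[\alpha_1\|x_\perp\|^2P_1S^{-1}]}{d-n}$$

acts on the range of $\Pi$. Each $\operatorname{tr}(\Pi P_lS^{-1})$ is nonnegative, so $\operatorname{tr}N\le n\bar h/(d-n)$.

Jensen's inequality, Schur's inequality and $|1-z|^{2T}\ge1-2T\operatorname{Re}z$ give

$$\frac n4\ge\mathbb E\|F_T\|^2\ge\frac{d-n}d\,\|(I-N)^T\|^2\ge\frac n2\Big(1-\frac{2T\bar h}{d-n}\Big).$$

Here the exponent $T$ is a power. It follows that

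$$T\bar h\ge d/8. \tag{15}$$

**The last layer must be slow.** Unrolling (13), with products in time order,

$$G_T=G_0\prod_{t<T}(I-p_tf_t^\top)-\sum_{t<T}Zx_{\perp,t}f_t^\top\prod_{t<j<T}(I-p_jf_j^\top).$$

Condition on $D_0$ and on all $(p_t,\|x_{\perp,t}\|)$. The directions of the $x_{\perp,t}$ remain independent and centred, so all cross terms in $\mathbb E\|G_T\|^2$ vanish.

Let $V=\mathbb E[pf^\top]$. Using $\mathbb E\|Z\|^2=(d-n)^2/d$ and Jensen's inequality on the later factors,

$$\mathbb E\|G_T\|^2\ge\frac{d-n}d\sum_{j<T}\mathbb E\big[\|x_\perp\|^2\,\|f^\top(I-V)^j\|^2\big].$$

The $n$ coordinates of $p/\|x_\perp\|$ are orthogonal random variables, each with second moment $1/(d-n-2)$. By Bessel's inequality, the $j$th expectation is at least $(d-n-2)\|V(I-V)^j\|^2$.

The matrix $V=\mathbb E[\alpha_Lpp^\top]Q_L$ is a product of positive semidefinite matrices. Its $n$ eigenvalues $\lambda_i$ on the range of $\Gamma$ are therefore nonnegative, and they sum to $\bar c$. For every $\lambda\ge0$,

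$$\lambda^2\sum_{j<T}(1-\lambda)^{2j}\ge\frac12\Big(\lambda-\frac1{5T}\Big).$$

For $\lambda\ge1$ the first term suffices. For $\lambda<1$, sum the series and use $\lambda e^{-2T\lambda}\le1/(5T)$.

Since $(d-n)(d-n-2)/d\ge d/2$, Schur's inequality gives

$$\frac n4\ge\mathbb E\|G_T\|^2\ge\frac d4\Big(\bar c-\frac n{5T}\Big).$$

Thus $\bar c\le n/d+n/(5T)$. Combining this with (14) and (15),

$$\frac d8\le2H\Big(\frac Td+\frac15\Big)\le\frac{2HT}d+\frac d{25}.$$

Hence $T\ge d^2/(25H)$.

### D.2 Upper bounds

Now $P_l=\Pi$ for $l<L$, and $Q_l=\Gamma$ for $l>1$. BP and standard PC use $\alpha_l=\eta$ in every layer.

For the aligned rule, put $J=H/n$ and take

$$\nu_1=1,\qquad \alpha_1=\eta J\|p\|^2/\|x\|^2,\qquad \alpha_L=\eta,$$

with all other $\nu_l,\alpha_l$ equal to zero. Then $M=\eta\|p\|^2(\Pi^\perp+\frac{1+J}2\Pi)$. By Lemma 1(ii), the angle in (4) has tangent at most $\frac{J-1}2\sqrt{n/(d-n)}\le\tan\theta$.

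For all three rules $f=\eta p$, and (13) gives

$$\mathbb E\|G'\|^2=\big(1-2\eta+(n+2)\eta^2\big)\,\mathbb E\|G\|^2+\eta^2n\,\mathbb E\|Z\|^2 .$$

If $\eta\le1/(10d)$, it follows that $\mathbb E\|G_T\|^2\le ne^{-\eta T}+n/10$.

The remaining block obeys $\Pi D'=\Pi D(I-xk^\top)$, where $\mathbb E[xk^\top]\succeq\lambda I$. The values below follow from Gaussian moments and the independence of $\|p\|/\|x\|$ and $\|x\|$.

| Rule | $k$ | $\lambda$ | $(\mathbb E\lVert k\rVert^4)^{1/2}$ | $\eta$ |
|---|---|---|---|---|
| BP | $\eta(x+(L-1)p)$ | $\eta$ | $O(\eta^2(d+L^2n))$ | $c_0/(d+L^2n)$ |
| Standard PC | $\eta(x+(L-1)p)/L$ | $\eta/L$ | $O(\eta^2(d/L^2+n))$ | $c_0/(d+Ln)$ |
| Aligned | $\frac\eta2\big(J\frac{\lVert p\rVert^2}{\lVert x\rVert^2}x+p\big)$ | $\frac{\eta H}{2d+4}$ | $O(\eta^2H)$ | $c_0/d$ |

For a small absolute constant $c_0$, the fourth column is at most $\lambda/2$. For fixed $D$ we have $\mathbb E\|\Pi Dx\|^4\le3\|\Pi D\|^4$, so Cauchy–Schwarz gives

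$$\mathbb E\|\Pi D'\|^2\le\big(1-2\lambda+\tfrac{\sqrt3}2\lambda\big)\,\mathbb E\|\Pi D\|^2\le(1-\lambda)\,\mathbb E\|\Pi D\|^2 .$$

In every row $\lambda\le\eta$. Taking $T=\lceil3/\lambda\rceil$ therefore gives

$$\mathcal R_T\le2ne^{-3}+n/10<n/4,$$

which proves the three stated bounds. ∎
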